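\documentclass[runningheads,letterpaper,oribibl]{llncs}
\usepackage{amssymb,amsmath,algorithm,algpseudocode}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\AAA}{\mathcal A}
\newcommand{\bin}{\operatorname{bin}}
\newcommand{\Fill}{\operatorname{FILL}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title{Exact Shapley Values for Near-Optimal Budgeted Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a knapsack budgeted game, a coalition is worth the largest weight that it can pack into a bin. Computing the Shapley value of such a game is NP-hard. Bhagat, Kim, Muthukrishnan and Weinsberg computed it exactly, in pseudo-polynomial time, for coalitions that pack greedily and may lose half of their value. We show that an arbitrarily small loss suffices. For $n$ agents and numbers in binary, we give a deterministic packing rule that obtains a $1-\epsilon$ fraction of the optimum in every coalition. Its Shapley value is computed exactly in time $n^{O(\epsilon^{-1}\log^2(1/\epsilon))}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, this exponent is optimal up to the logarithmic factors.

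We then show that if coalitions may forgo some of the value they obtain, no special structure is needed. Given any polynomial time computable game with values in $\{0,\ldots,U\}$, a randomized algorithm constructs, in time polynomial in the input length, $U$ and $1/\epsilon$, another efficiently computable integer-valued game and its exact Shapley value. The games differ on at most an $\epsilon$ fraction of the coalitions of each size, and with high probability every difference is a loss of one unit. For nonnegative monotone games with arbitrarily large values, a second randomized construction gives the exact Shapley value of every subgame and, with high probability, costs each coalition at most an $\epsilon$ fraction of its value.
\end{abstract}

\section{Introduction}

The Shapley value~\cite{Shapley} divides the profit of a group of agents according to what each agent adds to the possible subgroups. It is singled out by a short list of fairness axioms, and it is widely used for sharing profits and costs. Its definition involves all coalitions, however, so it can be hard to compute even when the value of each coalition is easy to find. The standard example is the weighted majority game, for which the problem is \#P-hard~\cite{Deng}.

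Efficient exact algorithms have therefore relied on special structure, such as small weights~\cite{Matsui}, concise representations~\cite{Conitzer,Ieong}, or bounded treewidth~\cite{Greco}. Another line of research estimates the Shapley value by sampling~\cite{Bachrach,Liben,Jimbo}. Sampling applies far more widely, but it gives only an approximation of the division that the axioms prescribe.

Bhagat, Kim, Muthukrishnan and Weinsberg~\cite{BKMW} introduced {\em budgeted games}, in which a budget allows only some members of a coalition to be put to work. For the knapsack version, they proved NP-hardness and gave an exact algorithm and an additive approximation scheme, both exponential in the bin size. They also took a third route. If every coalition packs by a greedy heuristic, then the Shapley value of the resulting game can be computed exactly in pseudo-polynomial time. The price is that a coalition may lose half of its value. They asked whether their approximation scheme and their greedy result are best possible. More generally, their algorithmic representation framework gives efficient exact computation when the value function is computed by one-pass algorithms with few states.

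We study the question that this third route raises: {\em how much value must coalitions give up to make the Shapley value exactly computable?} The modified game must itself be efficiently computable. Any estimate is the exact Shapley value of a nearby game, obtained by adding the estimation errors as an additive game, but evaluating that game is as hard as the original problem.

\paragraph{\bf Our Contributions.}
We show that the loss can be made arbitrarily small. The running time depends on whether the value of a coalition must be the weight of an actual packing, or whether part of that weight may be forgone. With $n$ denoting the number of agents, our results are as follows:

\begin{itemize}
\item For knapsack budgeted games, we give a deterministic packing rule with ratio $1-\epsilon$ whose Shapley value is computed exactly in time $n^{O(\epsilon^{-1}\log^2(1/\epsilon))}$ times a polynomial in the binary input length (Theorem~\ref{thm:rule}). For fixed $\epsilon$, this improves the ratio in~\cite{BKMW} from $1/2$ to $1-\epsilon$ and the time from pseudo-polynomial to polynomial.

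\item Under the Exponential Time Hypothesis, every packing rule with ratio $1-\epsilon$ needs the exponent $\Omega(1/\epsilon)$, even for unit weights (Theorem~\ref{thm:hard}).

\item For {\em every} efficiently computable game with values in $\{0,\ldots,U\}$, a loss of one unit on an $\epsilon$ fraction of the coalitions suffices. The running time is polynomial in the input length, $U$ and $1/\epsilon$ (Theorem~\ref{thm:unit}). At this price, the small-space requirement of the framework in~\cite{BKMW} can be dropped.

\item For every efficiently computable nonnegative game that is monotone up to a polynomial factor, a relative loss of $\epsilon$ gives the exact Shapley value of any subgame in fully polynomial time (Theorem~\ref{thm:relative}).
\end{itemize}

The last two constructions are randomized. The computed Shapley value is exact for every outcome of the random choices, and the bound on the loss holds for all coalitions simultaneously with high probability. We do not know of an earlier result of this kind for general games. All our exact algorithms concern the modified game; for the original game they give approximations.

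\section{Preliminaries}

A {\em cooperative game} on the agents $N=\{1,\ldots,n\}$, $n\geq 2$, is a function $u:2^N\to\mathbb R$ with $u(\emptyset)=0$. Its restriction to the subsets of $S$ is the {\em subgame} on $S$. The Shapley value of agent $i$ is
\begin{equation}\label{eq:shapley}
\phi_i(u)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\bigl(u(S\cup\{i\})-u(S)\bigr).
\end{equation}
For $1\leq s\leq n$, let $\Sigma_s(u)$ be the sum of $u(S)$ over the coalitions of size $s$, and let $\Sigma_{s,i}(u)$ be the sum over those that contain $i$. Then $\sum_i\Sigma_{s,i}=s\Sigma_s$, and
\begin{equation}\label{eq:sums}
\phi_i=\sum_{s=1}^{n}\frac{(s-1)!\,(n-s)!}{n!}\Sigma_{s,i}-\sum_{s=1}^{n-1}\frac{s!\,(n-s-1)!}{n!}\bigl(\Sigma_s-\Sigma_{s,i}\bigr).
\end{equation}
Hence it suffices to compute the sums $\Sigma_{s,i}$.

We write $\log$ for the binary logarithm. Randomized algorithms may draw uniform integers from a given range. We use Hoeffding's inequality: a sum of $K$ independent variables, each in an interval of length $L$, deviates from its mean by at least $t$ with probability at most $2\exp(-2t^2/(KL^2))$. The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $p$ variables has no $O(2^{cp})$ time algorithm.

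\section{Packing Rules for Knapsack Budgeted Games}

A {\em knapsack budgeted game} has a representation $I$ consisting of a bin size $l_{\bin}$ and, for each agent $i$, a length $l_i\leq l_{\bin}$ and a weight $w_i$. These are positive integers written in binary, and $|I|$ is the length of the representation. (Agents of weight zero can be deleted.) We write $l(T)=\sum_{i\in T}l_i$, and similarly for other numbers attached to agents. A {\em packing} is a set $T$ with $l(T)\leq l_{\bin}$. The value $v(S)$ is the largest weight of a packing contained in $S$.

A {\em packing rule} $\AAA$ assigns a packing $\AAA(S)\subseteq S$ to each coalition, and it induces the game $v_\AAA(S)=w(\AAA(S))$. The rule has {\em ratio} $\alpha$ if $v_\AAA(S)\geq\alpha v(S)$ for all $S$. By the Shapley value of the rule we mean $\phi(v_\AAA)$. For example, a firm may announce how it will staff a project from whichever workers are available. Then $v_\AAA$ records what each group of workers would produce, and $\phi(v_\AAA)$ is the fair division under the announced policy.

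\section{The Shapley Value of Near-Optimal Packing Rules}\label{sec:knapsack}

We give a lower bound for all packing rules, a rule that nearly matches it, and a consequence for the original game.

\subsection{Exact Computation}

When all weights are 1 and few agents fit into the bin, a near-optimal rule has to be optimal. This leads to the following bound (see Appendix~\ref{app:A} for the proof):

\begin{theorem}\label{thm:hard}
Under ETH, there is a constant $c>0$ such that, for every sufficiently small fixed $\epsilon>0$, no packing rule with ratio $1-\epsilon$ has a Shapley value computable in time $O(|I|^{c/\epsilon})$. Unless $\mathrm P=\mathrm{NP}$, no family of such rules has a Shapley value computable in time $\poly(|I|,1/\epsilon)$. Both statements hold even when all weights are $1$.
\end{theorem}

\begin{theorem}\label{thm:rule}
For every $0<\epsilon\leq 1/2$, there is a deterministic packing rule for knapsack budgeted games that has ratio $1-\epsilon$ and runs in time $\poly(|I|,1/\epsilon)$. Its Shapley value can be computed exactly and deterministically in time
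\[
n^{O(\epsilon^{-1}\log^2(1/\epsilon))}\poly(|I|).
\]
\end{theorem}

As in the classical approximation schemes~\cite{Ibarra,Lawler}, the rule separates heavy agents from light ones and rounds the weights. We arrange for it to depend on the heavy agents only through a shortlist, and on the light agents only through a few counters. We can then enumerate the shortlists and count coalitions by the final values of the counters, as in~\cite{BKMW}. The main step is to make the shortlist nearly linear in $1/\epsilon$.

Let $M$ be the least power of two with $M\geq 4/\epsilon$. Ties in all orders are broken by the agents' indices. For $R\subseteq N$ and an integer $C\geq 0$, the procedure $\Fill(R,C)$ ignores the agents longer than $C$ and gives every other agent of $R$ the rounded length $\lceil nMl_i/C\rceil$. It selects these agents in order of nonincreasing $w_i/l_i$, and stops when the next agent would bring the total rounded length above $nM$. We use two lemmas, proved in Appendix~\ref{app:A}.

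\begin{lemma}\label{lem:fill}
The set $F=\Fill(R,C)$ satisfies $l(F)\leq C$. If all weights in $R$ are at most $\omega\geq 0$, then $w(F)\geq(1-1/M)\,w(T)-\omega$ for every $T\subseteq R$ with $l(T)\leq C$.
\end{lemma}

\begin{lemma}\label{lem:short}
Let $G$ be a set of agents, each with a length $l_i$ and a type $c_i\in\{M+1,\ldots,2M\}$. One can assign to every $S\subseteq G$ a shortlist $H(S)\subseteq S$, computable in time polynomial in $M$ and the input length, such that:
\begin{enumerate}
\item[(a)] $|H(S)|\leq 42M\log M$.
\item[(b)] For every $T\subseteq S$ with $c(T)\leq 3M(M+1)$, there is a set $T'\subseteq H(S)$ with $c(T')=c(T)$ and $l(T')\leq l(T)$.
\item[(c)] For every $H$, the family $\{S:H(S)=H\}$ is empty or has the form $\{S:H\subseteq S\subseteq G\setminus Z\}$. We can decide which, and find $Z$, in polynomial time.
\end{enumerate}
\end{lemma}

The proof of Lemma~\ref{lem:short} is an additive exchange argument. It is in the spirit of the proximity bounds of Bringmann~\cite{Bringmann} and Jin~\cite{Jin}, which also limit how many item classes are used many times. Here a single shortlist has to serve all the sets $T$, and it has to satisfy (c).

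\begin{algorithm}[t]
\caption{The packing rule $\AAA(S)$ for a nonempty coalition $S$}\label{alg:rule}
\begin{algorithmic}[1]
\State Let $a$ be the heaviest agent of $S$. Put $\theta=w_a/(nM)$ and $\tilde w_i=\theta\lfloor w_i/\theta\rfloor$.
\State Put $V=\max\{w_a,\ \tilde w(\Fill(S,l_{\bin}))\}$. Let $R=\{i\in S:w_i\leq V/M\}$.
\State For $j=1,\ldots,\log M$, let $G_j=\{i\in N:V/2^j<w_i\leq V/2^{j-1}\}$ and $\sigma_j=V/(2^jM)$. Give each $i\in G_j$ the type $c_i=\lceil w_i/\sigma_j\rceil$ and the weight $\bar w_i=\sigma_jc_i$.
\State Let $H$ be the union of the shortlists of the sets $S\cap G_j$.
\State For $y=0,\ldots,3M$, let $H_y$ be a subset of $H$ of least length with $\bar w(H_y)\geq yV/M$. Discard $y$ if there is no such subset or if $l(H_y)>l_{\bin}$.
\State For each remaining $y$, let $F_y=\Fill(R,\ l_{\bin}-l(H_y))$.
\State Return $H_y\cup F_y$ for the least $y$ that maximizes $w(H_y)+\tilde w(F_y)$.
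\end{algorithmic}
\end{algorithm}

\begin{proof}(of Theorem~\ref{thm:rule})
The rule is Algorithm~\ref{alg:rule}. The types in Step 3 lie in $\{M+1,\ldots,2M\}$, and $w_i\leq\bar w_i\leq(1+1/M)w_i$. The weights $\bar w_i$ are multiples of $V/M^2$ and are at most $V$. Thus Step 5 takes polynomial time by the usual dynamic program over weights, whose output depends only on $V$ and $H$. The index $y=0$ is never discarded, and the output is a packing by Lemma~\ref{lem:fill}.

We first prove the ratio. Every set $T$ satisfies $w(T)-w_a/M\leq\tilde w(T)\leq w(T)$. In particular, $V\leq v(S)$. Lemma~\ref{lem:fill} gives
\[
(1-1/M)\,v(S)\leq w(\Fill(S,l_{\bin}))+w_a\leq(2+1/M)V,
\]
and hence $v(S)\leq 3V$, since $M\geq 4$.

Let $T$ be an optimal packing in $S$, and put $T_1=T\setminus R$ and $T_2=T\cap R$. As $w_a\leq V$, the groups $G_j$ cover $T_1$. For each $j$,
\[
c(T\cap G_j)\leq(1+1/M)\,3V/\sigma_j=3(M+1)2^j\leq 3M(M+1).
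\]
Applying Lemma~\ref{lem:short}(b) in every group, we obtain $T'\subseteq H$ with $\bar w(T')=\bar w(T_1)\geq w(T_1)$ and $l(T')\leq l(T_1)$. Take $y=\lfloor Mw(T_1)/V\rfloor\leq 3M$. Then $H_y$ exists, $l(H_y)\leq l(T_1)$, and
\[
w(H_y)\geq(1-1/M)\,\bar w(H_y)\geq(1-1/M)\,w(T_1)-V/M.
\]
The set $T_2$ fits into the remaining space. By Lemma~\ref{lem:fill},
\[
\tilde w(F_y)\geq w(F_y)-V/M\geq(1-1/M)\,w(T_2)-2V/M.
\]
The maximum in Step 7 is therefore at least $(1-1/M)v(S)-3V/M\geq(1-4/M)v(S)$. The returned packing weighs at least this maximum, so the ratio is $1-\epsilon$.

We now compute the Shapley value. We have
\[
\Sigma_{s,i}(v_\AAA)=\sum_{e\in N}w_e\cdot\#\{S:\ |S|=s,\ i\in S,\ e\in\AAA(S)\}.
\]
Fix $s$, $i$ and $e$, and group the coalitions by the triple $(a,V,H)$ that they produce. There are $n$ choices for $a$. Given $a$, the number $V/\theta$ is a positive integer of size at most $n^2M$. By Lemma~\ref{lem:short}(a), $|H|\leq 42M\log^2M$. So there are $n^{O(M\log^2M)}$ triples to try.

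Fix a triple. It determines the groups, the types, the sets $H_y$, and the capacities of all calls to $\Fill$. By Lemma~\ref{lem:short}(c), either no coalition produces the triple, or a coalition produces it exactly when:
\begin{enumerate}
\item it contains $a$ and $H$;
\item it avoids the agents that precede $a$ in the weight order, and the sets $Z$ of all the groups; and
\item the call to $\Fill$ in Step 2 yields the value $V$.
\end{enumerate}
The first two conditions and the condition $i\in S$ only force individual agents to be present or absent.

There are at most $3M+2$ calls to $\Fill$, and they all scan the agents in the same order. We simulate them together. For each call we store the rounded length used, which is at most $nM$, and the selected weight $\tilde w/\theta$, which is an integer of size at most $n^2M$. We also store whether the call has stopped and whether it has selected $e$. Finally, we store the number of agents present so far. This gives $(nM)^{O(M)}$ states, and the next state is determined by the current state and by whether the next agent is present.

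Dynamic programming now counts the coalitions that respect the forced choices and end in each state. The final state determines $|S|$, whether the third condition holds, the index chosen in Step 7, and whether $e\in\AAA(S)$. Adding the counts of the appropriate states over all triples gives the required number. Since $(nM)^{O(M)}\leq n^{O(M\log M)}$, the running time follows, and \eqref{eq:sums} gives the Shapley value. \qed
\end{proof}

\subsection{Additive Approximation}

For this rule, $0\leq v(S)-v_\AAA(S)\leq\epsilon v(N)$ for all $S$. The marginal contributions in the two games thus differ by at most $\epsilon v(N)$, and so do their averages in \eqref{eq:shapley}; this is Lemma 2 of~\cite{BKMW}. We obtain an approximation scheme with no exponential dependence on the bin size:

\begin{corollary}
For $0<\epsilon\leq 1/2$, the Shapley value of each agent in a knapsack budgeted game can be computed deterministically within an additive error of $\epsilon v(N)$ in time $n^{O(\epsilon^{-1}\log^2(1/\epsilon))}\poly(|I|)$.
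\end{corollary}

\section{Generalizations}\label{sec:general}

We now let a coalition forgo part of what it obtains. Let $u$ be a game given by an evaluation algorithm. It may be the optimal value in a budgeted game, or the value found by any heuristic. Running times in the next two theorems include the number of calls to this algorithm, which we use as a black box.

\begin{theorem}\label{thm:unit}
Let $u$ be a game with values in $\{0,\ldots,U\}$, where $U\geq 1$, and let $0<\epsilon,\delta<1$. A randomized algorithm with running time $\poly(n,U,1/\epsilon,\log(1/\delta))$ constructs an integer-valued game $u'$ that can then be evaluated deterministically within the same time bound. Moreover:
\begin{enumerate}
\item[(a)] The algorithm always outputs the exact Shapley value of $u'$.
\item[(b)] We always have $u'(N)=u(N)$, and $u'$ differs from $u$ on at most an $\epsilon$ fraction of the coalitions of each size.
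\item[(c)] With probability at least $1-\delta$, we have $u(S)-1\leq u'(S)\leq u(S)$ for all $S$.
\end{enumerate}
\end{theorem}

The loss cannot be zero in general unless \#P has randomized polynomial time algorithms, since weighted majority games have $U=1$.

To prove the theorem, we partition the coalitions of a given size into random blocks of polynomial size. All the block sums are nearly equal, so every block exceeds a common target by a small amount, which can be computed from that block. If we remove these excesses, the total becomes the target times the number of blocks, and we know this number exactly. The difficulty is that we need the $n$ overlapping sums $\Sigma_{s,i}$, while no coalition may lose more than one unit. We handle it by moving units between pairs of coalitions that differ in a single exchange of agents.

Call a family of sets {\em indexed} if we can, in polynomial time, compute its size, test membership, and convert between its members and their positions in a fixed order. The first lemma constructs the blocks by random shifts, a device familiar from Lautemann~\cite{Lautemann}. The second constructs the pairs using power sums, as in the constant weight codes of Graham and Sloane~\cite{Graham}. Both are proved in Appendix~\ref{app:B}.

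\begin{lemma}\label{lem:balance}
Let $X\subseteq 2^N$ be indexed. Let $\rho,\Delta$ be positive integers with $K=4\rho\Delta\leq|X|$, and put $J=4\Delta\lfloor|X|/K\rfloor\leq|X|/\rho$. Given $g:X\to\ZZ$, a choice of $K$ random integers determines integers $\Theta$ and $\lambda(0),\ldots,\lambda(J-1)$ such that
\[
\sum_{S\in X}g(S)=\Theta+\sum_{k=0}^{J-1}\lambda(k).
\]
Each of these integers is computable in polynomial time from $O(K)$ evaluations of $g$. If $g$ has values in $[-1,U]$, then with probability at least $1-2^{n+1}\exp(-\Delta/(8\rho U^2))$ all the $\lambda(k)$ lie in $\{0,1\}$.
\end{lemma}

\begin{lemma}\label{lem:pairs}
Let $n\geq 64$ and $3\leq s\leq n-3$. In polynomial time we can construct indexed families $Y_0,\ldots,Y_{n-1}$, each of size at least $\binom ns/(2n^6)$, with the following properties. The members of $Y_0$ are coalitions of size $s$. For $i\geq 1$, the members of $Y_i$ are subsets of $N\setminus\{i,n\}$ of size $s-1$. The members of $Y_0$ and the coalitions $R\cup\{i\}$ and $R\cup\{n\}$, for $i\geq 1$ and $R\in Y_i$, are all distinct.
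\end{lemma}

\begin{proof}(of Theorem~\ref{thm:unit})
Put
\[
\rho=\lceil 2n^6/\epsilon\rceil,\qquad \Delta=8\rho U^2\lceil\log(2^{n+1}n^2/\delta)\rceil,\qquad K=4\rho\Delta.
\]
The failure probability in Lemma~\ref{lem:balance} is then at most $\delta/n^2$. We treat each size $s$ separately. Let $X$ be the family of all coalitions of size $s$, indexed lexicographically. If $n<64$, $s<3$, $s>n-3$ or $|X|<K$, we keep $u'=u$ on $X$ and compute the sums $\Sigma_{s,i}$ directly. This covers $\emptyset$ and $N$.

Otherwise, take the families of Lemma~\ref{lem:pairs}. Each has at least $|X|/\rho\geq J$ members. Let $y_i(0),\ldots,y_i(J-1)$ be the first $J$ members of $Y_i$. We modify $u$ on $X$ in three steps.
\begin{enumerate}
\item Subtract 1 at $y_i(k)\cup\{n\}$, for all $1\leq i<n$ and $0\leq k<J$. Call the result $g_0$.
\item Apply Lemma~\ref{lem:balance} to $g_0$, obtaining $\Theta_0$ and $\lambda_0$. Subtract $\lambda_0(k)$ at $y_0(k)$, for all $k$. Call the result $g$.
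\item For $1\leq i<n$, let $g_i(S)=g(S)$ if $i\in S$, and $g_i(S)=0$ otherwise. Apply Lemma~\ref{lem:balance} to $g_i$ with fresh random choices, obtaining $\Theta_i$ and $\lambda_i$. Starting from $g$, for all $i$ and $k$, subtract $\lambda_i(k)$ at $y_i(k)\cup\{i\}$ and add it at $y_i(k)\cup\{n\}$. The result is $u'$.
\end{enumerate}
The steps define $u'$ implicitly. To evaluate $u'(S)$, we use the indexing to find the role of $S$, if it has one, and compute the corresponding $\lambda_i(k)$. One evaluation of $g$ needs $O(K)$ evaluations of $u$, so one evaluation of $u'$ needs $O(K^2)$. The same bound holds for each $\Theta_i$.

For (a), Step 2 makes the sum of $g$ equal to $\Theta_0$, and Step 3 preserves this sum. Hence $\Sigma_s(u')=\Theta_0$. Fix $i<n$. For $j\notin\{0,i\}$, the coalitions $y_j(k)\cup\{j\}$ and $y_j(k)\cup\{n\}$ either both contain $i$ or both omit it, so a transfer between them does not change $\Sigma_{s,i}$. For $j=i$, only the first one contains $i$. Therefore
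\[
\Sigma_{s,i}(u')=\sum_{S\in X}g_i(S)-\sum_k\lambda_i(k)=\Theta_i.
\]
Finally, $\Sigma_{s,n}(u')=s\Theta_0-\sum_{i=1}^{n-1}\Theta_i$. These identities hold for all random choices, and \eqref{eq:sums} gives $\phi(u')$.

For (b), we have modified fewer than $2nJ\leq 2n|X|/\rho\leq\epsilon|X|$ coalitions.

For (c), the function $g_0$ has values in $[-1,U]$. If all the $\lambda_0(k)$ lie in $\{0,1\}$, then so do the differences $u-g$, because Steps 1 and 2 modify distinct coalitions. In that case every $g_i$ also has values in $[-1,U]$. There are at most $n^2$ applications of Lemma~\ref{lem:balance} over all sizes. So with probability at least $1-\delta$, every $\lambda_i(k)$ is 0 or 1. The loss $u-u'$ is $\lambda_0(k)$ at $y_0(k)$, it is $\lambda_i(k)$ at $y_i(k)\cup\{i\}$, and it is $1-\lambda_i(k)$ at $y_i(k)\cup\{n\}$. It is zero elsewhere. \qed
\end{proof}

If fractional losses are acceptable, we can also handle values in binary and all subgames at once. The construction is shorter. We sample the potential of Hart and Mas-Colell~\cite{Hart} and take the game whose potential is exactly the estimate (see Appendix~\ref{app:B} for the proof).

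\begin{theorem}\label{thm:relative}
Let $u$ be a game with nonnegative integer values of at most $b$ bits. Assume that $u(T)\leq\kappa u(S)$ whenever $T\subseteq S$, where $\kappa\geq 1$, and let $0<\epsilon,\delta<1$ be rational. A randomized algorithm with running time $\poly(n,b,\kappa,1/\epsilon,\log(1/\delta))$ constructs a rational-valued game $u'$ such that:
\begin{enumerate}
\item[(a)] For any $S$, the value $u'(S)$ and the exact Shapley value of the subgame of $u'$ on $S$ can be computed deterministically within the same time bound.
\item[(b)] If $u$ is monotone, all these Shapley values are nonnegative.
\item[(c)] With probability at least $1-\delta$, we have $(1-\epsilon)u(S)\leq u'(S)\leq u(S)$ for all $S$.
\end{enumerate}
\end{theorem}

The assumption holds with $\kappa=1/\alpha$ for the value found by any algorithm with ratio $\alpha$ in a monotone game. When (c) holds, a coalition obtains exactly $u'(S)$ in expectation by abandoning its solution with a suitable probability of at most $\epsilon$.

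We apply these theorems to the packing, set and graph problems proposed in~\cite{BKMW}. In each corollary, the construction is randomized, and the stated bounds on the loss hold with probability at least $1-2^{-n}$. The stated time covers the construction, each evaluation, and the exact computation of the Shapley value. The proofs are in Appendix~\ref{app:B}.

\begin{corollary}(Packing Problems)\label{cor:packing}
Let $v$ be a knapsack budgeted game. In pseudo-polynomial time $\poly(|I|,w(N),1/\epsilon)$, we obtain an integer-valued game between $v-1$ and $v$ that equals $v$ on all but an $\epsilon$ fraction of the coalitions of each size. In time $\poly(|I|,1/\epsilon)$, we obtain a rational-valued game between $(1-\epsilon)v$ and $v$ whose Shapley value is nonnegative.
\end{corollary}

\begin{corollary}(Set Problems)\label{cor:set}
Let each agent reach a nonempty set of customers, and let $v(S)$ be the largest number of customers reached by at most $B\geq 1$ agents of $S$. In polynomial time, we obtain a rule that selects at most $B$ agents of $S$ and serves all but at most one of their customers. It serves at least $(1-1/e)v(S)-1$ customers, and the game is the number served.
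\end{corollary}

\begin{corollary}(Graph Problems)\label{cor:graph}
Let the agents be the nodes of a graph, with unit weights. Take any deterministic polynomial time algorithm that selects a nonempty independent set of at most $B$ nodes from each nonempty coalition. In polynomial time, we obtain a rule that removes at most one node from the selected set. The game is the number of nodes that remain.
\end{corollary}

\section{Further Discussion}

We have shown that exact computation of the Shapley value is compatible with near-optimal behavior of every coalition. For knapsack packing rules with ratio $1-\epsilon$, the best exponent of the running time is $1/\epsilon$ up to logarithmic factors, assuming ETH. With randomization and a small amount of forgone value, the running time becomes polynomial in $1/\epsilon$. Theorems~\ref{thm:rule} and~\ref{thm:unit} compute all the sums $\Sigma_{s,i}$, so they also give the exact Banzhaf value of the same games.

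The fairness axioms hold with respect to the modified games. These games need not be monotone, and the randomized constructions may distinguish agents who are symmetric in the original game. It would be interesting to know which properties can be preserved, and in particular the best ratio of a monotone packing rule with a tractable Shapley value. We also leave open whether the logarithmic factors in Theorem~\ref{thm:rule} are necessary, and whether Corollary~\ref{cor:packing} can be made deterministic.

\appendix

\section{Missing Proofs from Section~\ref{sec:knapsack}}\label{app:A}

\begin{proof}(Theorem~\ref{thm:hard})
In the $k$-SUM problem, $k\geq 2$, we are given integers $x_1,\ldots,x_m,t$ in $[0,X]$, and we ask whether $k$ of the $x_i$, with distinct indices, sum to $t$. Put $L=kX+2$ and $B=kL+t$. Create an ordinary agent of length $L+x_i$ for each $i$, and a special agent $0$ of length $t+1$. All weights are 1. Let $v_B$ and $v_{B-1}$ be the games with bin sizes $B$ and $B-1$.

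Any $k+1$ agents have total length greater than $B$. The special agent and any $k-1$ ordinary agents have total length at most $B-X-1\leq B-1$. So for a set $S$ of ordinary agents, both games give $S\cup\{0\}$ the value $\min\{|S|+1,k\}$. Also $v_B(S)\geq v_{B-1}(S)$, with strict inequality exactly when $|S|\geq k$ and the $k$ shortest agents of $S$ have total length $B$. Such an $S$ exists if and only if the $k$-SUM instance has a solution. The coefficients in \eqref{eq:shapley} are positive, so this happens if and only if $\phi_0(v_{B-1})>\phi_0(v_B)$.

All packings have integer weight at most $k$. If $\epsilon<1/k$, a rule with ratio $1-\epsilon$ therefore induces the optimal game. Two computations of its Shapley value then decide $k$-SUM.

We finish with the standard splitting argument; see~\cite{PW}. Take a Subset Sum instance with $p$ nonnegative numbers and target $t'$. Divide the numbers into $k$ groups of size at most $\lceil p/k\rceil$. Let $Z$ exceed both $t'$ and $k$ times the sum of all the numbers. For each subset of group $j$, list its sum plus $Z(k+1)^j$. The new target is $t'+Z\sum_{j=1}^k(k+1)^j$. By uniqueness of expansions in base $k+1$, any $k$ listed numbers that reach this target come one from each group. So the two instances are equivalent, and $m\leq k2^{\lceil p/k\rceil}$.

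By the sparsification lemma~\cite{IPZ} and the textbook reduction from 3-SAT, ETH gives a constant $\gamma>0$ such that Subset Sum on $p$ numbers of $O(p)$ bits has no $O(2^{\gamma p})$ time algorithm. For fixed $\epsilon\leq 1/3$, take $k=\lceil 1/\epsilon\rceil-1\geq 1/(2\epsilon)$. A running time of $O(|I|^{c/\epsilon})$ would solve Subset Sum in time $2^{2cp}\poly(p)$, which is impossible for $c<\gamma/2$. For the second statement, take $k=p$ and $\epsilon=1/(p+1)$. The reduction is then polynomial. \qed
\end{proof}

\begin{proof}(Lemma~\ref{lem:fill})
If $C=0$, then $F=T=\emptyset$. Assume $C>0$. Lengths are rounded up, so $l(F)\leq C$. If the procedure selects every agent that it does not ignore, then $T\subseteq F$. Otherwise, let $F^+$ consist of $F$ and the agent at which it stops. Rounding adds at most 1 per agent, so $nM<nM\,l(F^+)/C+n$. Thus $l(F^+)>(1-1/M)C$.

The set $F^+$ is a prefix in the order of nonincreasing $w_i/l_i$. It is therefore an optimal fractional packing, for capacity $l(F^+)$, of the agents that are not ignored. Taking a $1-1/M$ fraction of every agent in $T$ is another such fractional packing. Hence $w(F)+\omega\geq w(F^+)\geq(1-1/M)w(T)$. \qed
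\end{proof}

For Lemma~\ref{lem:short} we need a zero-sum fact that goes back to Shepherdson~\cite{Shepherdson}. We derive it from Scherk's theorem~\cite{Scherk}: if finite subsets $A,B$ of an abelian group both contain $0$, and $a+b=0$ with $a\in A$ and $b\in B$ only for $a=b=0$, then $|A+B|\geq|A|+|B|-1$.

\begin{lemma}\label{lem:zero}
Let $C$ be a set of nonzero residues modulo $c$, and let $r$ be a positive integer with $r|C|\geq c$. Then some nonempty sequence of at most $r$ elements of $C$, with repetition allowed, has sum zero modulo $c$.
\end{lemma}

\begin{proof}
Suppose not. Let $A=C\cup\{0\}$, and let $hA$ be the set of sums of $h$ elements of $A$. For $1\leq h<r$, an equation $a+b=0$ with $a\in hA$ and $b\in A$ forces $b=0$, and hence $a=0$. So $|(h+1)A|\geq|hA|+|C|$. It follows that $|rA|\geq r|C|+1>c$, a contradiction. \qed
\end{proof}

\begin{proof}(Lemma~\ref{lem:short})
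Order $G$ by nondecreasing $l_i/c_i$. We scan $S$ in this order and admit some agents to the shortlist. There is an {\em alarm} for each $r\in\{1,2,4,\ldots,M/2\}$. Alarm $r$ rings just after the admission that first produces $5M/r$ types with at least $2r$ admitted agents each. An agent of type $c$ is admitted unless
\begin{enumerate}
\item[(i)] $3M$ agents of type $c$ have already been admitted, or
\item[(ii)] for some $r$, alarm $r$ has rung and $2r$ agents of type $c$ have been admitted since then.
\end{enumerate}

For (a), we claim that at most $5M/r$ types end with $4r$ or more admitted agents. This is clear if alarm $r$ never rings. If it rings, exactly $5M/r$ types have at least $2r$ admitted agents at that moment. Every other type ends with at most $(2r-1)+2r$, by (ii). This proves the claim. By (i), each final count is at most 3 or lies in $[4r,8r)$ for one of the $\log M$ values of $r$. Therefore
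\[
|H(S)|\leq 3M+\sum_r 8r\cdot\frac{5M}{r}=3M+40M\log M\leq 42M\log M.
\]

For (b), consider the sets $T'\subseteq S$ with $c(T')=c(T)$ and $l(T')\leq l(T)$. Choose the one whose indicator vector, in the scanning order, is lexicographically largest. Since every type is at least $M+1$, we have $|T'|\leq 3M$.

No nonempty subset of $T'$ can be exchanged for a subset of $S\setminus T'$ that has the same total type and lies entirely earlier in the order. Indeed, such an exchange would not increase the length, because the ratios $l_i/c_i$ are nondecreasing, and it would increase the indicator vector. In particular, if $T'$ contains an agent, then it contains all the earlier agents of $S$ of the same type.

Suppose that $T'$ contains a rejected agent, of type $c$. The reason for the rejection cannot be (i), as that would give $|T'|>3M$. So for some $r$, the set $T'$ contains $2r$ agents of type $c$ that were admitted after alarm $r$ rang. It also contains all agents of type $c$ admitted before the alarm.

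For each of the $5M/r$ types that caused this alarm, fix $2r$ agents admitted before it rang. At most $3M/r$ of these types have $r$ or more of their fixed agents in $T'$. Hence there is a set $C$ of at least $2M/r\geq c/r$ types, each with more than $r$ fixed agents outside $T'$. We have $c\notin C$. Any two types differ by less than $M<c$, so the members of $C$ are distinct and nonzero modulo $c$.

By Lemma~\ref{lem:zero}, we can choose between 1 and $r$ of the fixed agents outside $T'$ whose total type is $xc$ for an integer $x$. Here $1\leq x\leq 2Mr/c<2r$. Exchanging $x$ of the agents of type $c$ admitted after the alarm for these agents is an exchange of the kind excluded above. This contradiction shows that $T'\subseteq H(S)$.

For (c), the admission test depends only on the current agent and the sequence of agents admitted before it. Given $H$, apply the test to each agent of $G$, taking the earlier members of $H$ as that sequence. If a member of $H$ fails, no coalition has shortlist $H$. Otherwise, let $Z$ consist of the agents outside $H$ that pass. Induction along the order shows that $H(S)=H$ exactly when $H\subseteq S$ and $S\cap Z=\emptyset$. \qed
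\end{proof}

\section{Missing Proofs from Section~\ref{sec:general}}\label{app:B}

\begin{proof}(Lemma~\ref{lem:balance})
Let $m=\lfloor|X|/K\rfloor$. Arrange the first $Km$ members of $X$ as an array $S_{a,b}$, with $1\leq a\leq K$ and $0\leq b<m$. Let $X'$ consist of the remaining members, of which there are fewer than $K$. Draw $r_1,\ldots,r_K$ independently and uniformly from $\{0,\ldots,m-1\}$, and define
\begin{align*}
G(b)&=\sum_{a=1}^K g\bigl(S_{a,\,(b+r_a)\bmod m}\bigr),\\
E(b)&=G(b)-G(0)+2\Delta,\\
\Theta&=m\bigl(G(0)-2\Delta\bigr)+\sum_{S\in X'}g(S).
\end{align*}
Each entry of the array occurs in exactly one $G(b)$. Hence $\sum_{S\in X}g(S)=\Theta+\sum_bE(b)$. Put $q=4\Delta$ and
\[
\lambda(bq+j)=\left\lfloor\frac{E(b)+j}{q}\right\rfloor\qquad(0\leq b<m,\ 0\leq j<q).
\]
For every integer $E$, we have $\sum_{j=0}^{q-1}\lfloor(E+j)/q\rfloor=E$. This proves the identity in the lemma. Each of $\Theta$ and $\lambda(k)$ needs at most $2K$ evaluations of $g$.

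Now let $g$ have values in $[-1,U]$. For fixed $b$, the terms of $G(b)$ are independent and lie in an interval of length at most $2U$. The mean of $G(b)$ is the sum of the row averages, so it does not depend on $b$. By Hoeffding's inequality, $G(b)$ deviates from this mean by at least $\Delta$ with probability at most
\[
2\exp\bigl(-\Delta^2/(2KU^2)\bigr)=2\exp\bigl(-\Delta/(8\rho U^2)\bigr).
\]
There are at most $2^n$ values of $b$. If none of them deviates, then $0\leq E(b)\leq q$ for all $b$, and every $\lambda(k)$ is 0 or 1. \qed
\end{proof}

\begin{proof}(Lemma~\ref{lem:pairs})
Define the {\em checksum} of a set $R$ by $h(R)=(\sum_{j\in R}j,\ \sum_{j\in R}j^2)$. Nonempty sets have at most $n^5$ different checksums. Dynamic programming counts, in polynomial time, the sets that have a given size and checksum and that include or exclude given agents. So each such family is indexed in lexicographic order.

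Let $X_i$ be the family of subsets of $N\setminus\{i,n\}$ of size $s-1$. Then
\[
|X_i|=\binom ns\frac{s(n-s)}{n(n-1)}\geq\frac1n\binom ns.
\]
We claim that no checksum is shared by more than an $8/n^2$ fraction of $X_i$. Put $\nu=n-2$ and $\tau=s-1$, so that $2\leq\tau\leq\nu-2$. By passing to complements in $N\setminus\{i,n\}$, we may assume $\tau\leq\nu/2$. The sum and the sum of squares determine an unordered pair of numbers. Hence a set of size $\tau-2$ lies in at most one set of size $\tau$ with a given checksum. The fraction of sets with this checksum is thus at most
\[
\frac{\binom{\nu}{\tau-2}}{\binom{\tau}{2}\binom{\nu}{\tau}}=\frac{2}{(\nu-\tau+1)(\nu-\tau+2)}\leq\frac{8}{n^2}.
\]

Let $Y_0$ consist of the coalitions of size $s$ with a most frequent checksum, and mark that checksum as used. Then treat $i=1,\ldots,n-1$ in turn. Call a value $z$ available if neither $z+h(\{i\})$ nor $z+h(\{n\})$ is used. Fewer than $2n$ checksums are used, so fewer than $4n$ values are unavailable. By the claim, they account for at most a $32/n\leq 1/2$ fraction of $X_i$. Choose an available value $z$ that is most frequent in $X_i$, and put $Y_i=\{R\in X_i:h(R)=z\}$. Then $|Y_i|\geq|X_i|/(2n^5)$. Mark $z+h(\{i\})$ and $z+h(\{n\})$ as used.

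Coalitions that come from different families have different checksums. Those that come from the same $Y_i$, $i\geq 1$, are distinct because its members contain neither $i$ nor $n$. \qed
\end{proof}

\begin{proof}(Theorem~\ref{thm:relative})
By decreasing $\epsilon$, we may assume that $1/\epsilon$ is an integer. For a function $Q:2^N\to\mathbb R$ with $Q(\emptyset)=0$, define the game
\[
DQ(S)=\sum_{i\in S}\bigl(Q(S)-Q(S\setminus\{i\})\bigr).
\]
Hart and Mas-Colell~\cite{Hart} showed that the Shapley value of $i$ in the subgame of $DQ$ on $S$ is $Q(S)-Q(S\setminus\{i\})$. To check this, let $e_T(S)$ be 1 if $T\subseteq S$ and 0 otherwise. The games $e_T$ with $T\neq\emptyset$ form a basis. For them the claim is immediate, since $De_T=|T|e_T$.

For an order $\pi$ of $N$, let $R_k^\pi$ be its first $k$ agents, and put
\[
P_\pi(S)=\sum_{k=1}^n\frac1k\,u(S\cap R_k^\pi).
\]
Let $P$ be the expectation of $P_\pi$ over a uniformly random order. If $u=e_T$ and $|T|=t$, then
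\[
P(S)=e_T(S)\sum_{k=t}^n\frac{\binom kt}{k\binom nt}=\frac{e_T(S)}{t\binom nt}\sum_{k=t}^n\binom{k-1}{t-1}=\frac{e_T(S)}{t}.
\]
By linearity, $DP=u$ for every game $u$.

Draw $K\geq 8n^4\kappa^4\epsilon^{-2}\ln(2^{n+1}/\delta)$ independent orders, and let $\tilde P$ be the average of the corresponding functions $P_\pi$. Define $Q=\tilde P/(1+\epsilon/2)$ and $u'=DQ$. One evaluation of $Q$ needs $Kn$ evaluations of $u$, which proves (a). If $u$ is monotone, then so is $Q$, which proves (b).

For (c), put $\gamma=\epsilon/(4n\kappa)$. We have $0\leq P_\pi(S)\leq n\kappa u(S)$. If $u(S)=0$, then $\tilde P(S)=P(S)=0$. Otherwise, Hoeffding's inequality shows that $|\tilde P(S)-P(S)|>\gamma u(S)$ with probability at most $2\exp(-2K\gamma^2/(n\kappa)^2)\leq\delta 2^{-n}$. So with probability at least $1-\delta$ this happens for no $S$. In that case, for every $S$,
\[
|D\tilde P(S)-u(S)|\leq\gamma\sum_{i\in S}\bigl(u(S)+u(S\setminus\{i\})\bigr)\leq 2n\kappa\gamma\,u(S)=\frac\epsilon2\,u(S).
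\]
Dividing by $1+\epsilon/2$ gives $(1-\epsilon)u(S)\leq u'(S)\leq u(S)$. \qed
\end{proof}

\begin{proof}(Corollary~\ref{cor:packing})
We take $\delta=2^{-n}$. The dynamic program over weights evaluates $v$ in time $\poly(|I|,w(N))$, so the first statement is Theorem~\ref{thm:unit} with $U=w(N)$.

For the second, we build a monotone approximation of $v$ by taking the best of several scales, as in~\cite{Briest}. Put $L=\lceil 4n/\epsilon\rceil$. For each power of two $1\leq\sigma\leq 2w(N)$, let $v_\sigma$ be the knapsack budgeted game with weights $\lfloor w_i/\sigma\rfloor$. Define
\[
u(S)=\max_\sigma\ \sigma\min\{L,v_\sigma(S)\}.
\]
This game is monotone and at most $v$. It is computed in time $\poly(|I|,1/\epsilon)$ by dynamic programs with total weight capped at $L$. If $v(S)\leq L$, then $\sigma=1$ gives $u(S)=v(S)$. Otherwise, the least $\sigma$ with $v(S)\leq\sigma L$ satisfies $\sigma<2v(S)/L$ and $v_\sigma(S)\leq L$. Hence $u(S)\geq v(S)-n\sigma\geq(1-\epsilon/2)v(S)$. Now apply Theorem~\ref{thm:relative} to $u$ with $\kappa=1$ and error $\epsilon/2$. \qed
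\end{proof}

\begin{proof}(Corollaries~\ref{cor:set} and~\ref{cor:graph})
For set problems, let $u(S)$ be the number of customers reached by the greedy algorithm, which is at least $(1-1/e)v(S)$~\cite{NWF}. For graph problems, let $u(S)$ be the size of the selected set. In both cases, $u$ is computable in polynomial time, is bounded by the input length, and is positive on nonempty coalitions. Apply Theorem~\ref{thm:unit} with $\epsilon=1/2$ and $\delta=2^{-n}$. When $u'(S)=u(S)-1$, the rule leaves out one customer or one node. Whenever part (c) of the theorem holds, the game of this rule is $u'$. \qed
\end{proof}

\end{document}
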